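# Sample Size Limits of Polynomial-Time Support Tensor Machines under Average-Case Hardness Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Support tensor machines impose low rank in order to learn from fewer observations than the number $D$ of entries of the predictor. We ask how much of this saving survives when the design is not well conditioned. The setting is probit classification to constant accuracy, with a Gaussian tensor predictor of known but arbitrary covariance. For a $d\times d\times I_3$ coefficient of tubal rank $r$, exhaustive search needs $O(rdI_3)$ observations. The machine penalized by the tubal nuclear norm needs $O(\Gamma)$, where $\Gamma$ bounds a radius–margin ratio, and a vectorized machine needs $O(D)$. Assume the conjectured hardness of detecting a two-component Gaussian mixture with unknown covariance, and let $I_3$ be at most polynomial in $d$. We prove that every polynomial-time method then needs $\min(\Gamma,D)d^{-\epsilon}$ observations in the worst case, even at tubal rank one. Thus the better of the two convex methods is nearly optimal among efficient ones. Assuming instead that noisy parity equations are hard, we obtain a lower bound $cD$, with $c$ universal, for fixed slice size and long tubes. Assuming that certain local pseudorandom generators have optimal stretch, we obtain $D^{1-\epsilon}$ for rank-one tensors of every fixed order and every shape.

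*Key words and phrases:* Average-case reduction; Low tubal rank; Statistical–computational gap; Support tensor machine; Tubal nuclear norm.

## 1. Introduction

Images, brain scans and multichannel recordings are naturally stored as tensors, and the number $D$ of their entries often exceeds the number of labeled subjects. A support vector machine (SVM) applied to the vectorized array generally needs of order $D$ observations. Support tensor machines (STMs) try to do better by giving the coefficient low rank, in the CP format (Tao et al., 2007), the Tucker format (Kotsia and Patras, 2011) or the tensor train format (Chen et al., 2019).

Statistical guarantees came later. Lian (2021) analyzed convex penalties based on unfoldings. Song et al. (2025) used the t-product of Kilmer and Martin (2011) to define a regularized smoothed STM (RSSTM), which penalizes the tubal nuclear norm (t-TNN). For an $I_1\times I_2\times I_3$ coefficient of tubal rank $r$, they obtain a squared error of order $r(I_1\vee I_2)I_3/n$. This matches the number of free parameters, and the estimator solves a convex program. The tubal format therefore seems to escape the computational barrier of $d^{p/2}$ observations that is believed to hold in other formats for tensors of order $p$ and side $d$ (Barak and Moitra, 2016; Luo and Zhang, 2024).

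That guarantee requires a covariance with bounded condition number, which strongly correlated predictors need not have. Exhaustive search requires no such condition, and neither does the vectorized SVM. So the basic promise of STMs remains to be tested: can a feasible method exploit low rank under an arbitrary design?

The closest earlier work concerns sparsity. Zhang et al. (2014) proved a computational gap for ill-conditioned sparse regression, for estimators that must themselves be sparse. Buhai et al. (2024) and Kelner et al. (2024) allowed dense estimators. They gave evidence that about $k^2$ observations are needed at sparsity $k$ when the covariance is unknown, while general efficient methods use as many observations as there are variables. Daniely et al. (2013) proved a gap for linear classification of sparse predictors. We know of no published lower bound for a low-rank coefficient that reaches the ambient dimension.

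We answer the question in a Gaussian probit model with known covariance, for a fixed target error. The lower bounds are worst-case over the design and rest on average-case hardness assumptions. They apply to all polynomial-time methods, whatever kind of classifier these return. Our contributions are the following.

(1) We determine the sample size of efficient classification for $d\times d\times I_3$ tensors, up to a factor $d^\epsilon$, when $I_3$ is at most polynomial in $d$. Under a testing form of a conjecture of Davis et al. (2021), it equals $\Gamma\wedge D$, where $\Gamma$ bounds a radius–margin ratio defined through the t-TNN (Theorems 1 and 2). The answer does not depend on the tubal rank. It is attained by the RSSTM or by a vectorized SVM.

(2) We show that vectorization is optimal under two discrete assumptions as well. If noisy parity equations are hard, it is optimal up to a universal constant at tubal rank one, for fixed $I_1,I_2$ and large $I_3$ (Theorem 3). If certain local generators have optimal stretch, it is optimal up to $D^\epsilon$ for rank-one tensors of any fixed order and any shape (Theorem 4). The latter result covers the CP, Tucker, tensor train and tubal formats at once.

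Section 2 gives the model and the main result. Section 3 treats the discrete assumptions, and Section 4 lists open questions. All proofs are in the Appendix.

**Notation.** Let $\bar{\mathcal A}^{(k)}$ be the frontal slices of $\mathcal A\in\mathbb R^{I_1\times I_2\times I_3}$ after an unnormalized discrete Fourier transform along the third mode. The tubal rank, the t-TNN and its dual norm are
$$\operatorname{rank_t}(\mathcal A)=\max_k\operatorname{rank}\bar{\mathcal A}^{(k)},\qquad \|\mathcal A\|_*=\frac1{I_3}\sum_k\|\bar{\mathcal A}^{(k)}\|_*,\qquad \|\mathcal A\|=\max_k\|\bar{\mathcal A}^{(k)}\|_{op}.$$
For vectors, $\|\cdot\|$ is the Euclidean norm. We write $D=I_1I_2I_3$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. The letters $c,C$ denote positive universal constants.

## 2. Efficient classification with low tubal rank

### 2.1 Model and estimation

We observe $n\ge1$ independent copies of $(y,\mathcal X)$, where
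$$\operatorname{vec}(\mathcal X)\sim\mathcal N(0,\Sigma),\qquad y=\operatorname{sign}(\langle\mathcal B,\mathcal X\rangle+\sigma\xi),\qquad \operatorname{Var}\langle\mathcal B,\mathcal X\rangle=1. \tag{2.1}$$
Here $\Sigma$ is any positive semidefinite matrix, $\xi\sim\mathcal N(0,1)$ is independent of $\mathcal X$, and $\sigma=1/20$. The Bayes rule is $\operatorname{sign}\langle\mathcal B,\mathcal X\rangle$, with error $\arctan(\sigma)/\pi<0.02$.

The margin has unit scale, so the tubal analogue of the squared radius–margin ratio is
$$\gamma(\Sigma,\mathcal B)=\big(\|\mathcal B\|_*\,\mathbb E\|\mathcal X\|\big)^2 .$$
Let $\mathscr P(r,\Gamma)$ be the class of models (2.1) with $\operatorname{rank_t}(\mathcal B)\le r$ and $\gamma(\Sigma,\mathcal B)\le\Gamma$. Put $\mathscr P(r)=\mathscr P(r,\infty)$.

A *learner* receives $\Sigma$ and the sample, and returns an arbitrary classifier $\hat y(\cdot)$ with values $\pm1$. It *succeeds* on a class if $P\{\hat y(\mathcal X)\ne y\}\le0.1$ for every model in the class. The probability is over the sample, the learner's randomness and a new observation.

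*Efficient* means computable by randomized circuits of polynomial size, which includes all polynomial-time algorithms. For a learner, this covers both training and evaluation of $\hat y$. As is customary, we ignore the rounding of real numbers to polynomially many bits.

Let $L_h$ be the hinge loss $L(t)=(1-t)_+$ convolved with the Gaussian kernel of bandwidth $h\le0.01$. For a seminorm $\operatorname{pen}(\cdot)$, put $\omega=\mathbb E\sup\{\langle\mathcal A,\mathcal X\rangle:\operatorname{pen}(\mathcal A)\le1\}$ and define
$$\widehat{\mathcal B}\in\operatorname*{argmin}_{\mathcal A}\ \frac1n\sum_{i=1}^nL_h(y_i\langle\mathcal A,\mathcal X_i\rangle)+\lambda\operatorname{pen}(\mathcal A),\qquad \frac{200\,\omega}{\sqrt n}\le\lambda\le\frac{400\,\omega}{\sqrt n}. \tag{2.2}$$
The choice $\operatorname{pen}(\mathcal A)=\|\mathcal A\|_*$ gives the RSSTM without intercept. We call the choice $\operatorname{pen}(\mathcal A)=\|\Sigma^{1/2}\operatorname{vec}(\mathcal A)\|$ the vectorized SVM. Both are convex programs, and $\omega$ can be approximated by simulation.

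### 2.2 Theoretical results

We first record three benchmarks. They are unconditional and follow from standard arguments.

**Theorem 1.**

(a) *Minimizing the training error over tensors of tubal rank at most $r$ succeeds on $\mathscr P(r)$ if $n\ge Cr(I_1+I_2)I_3$.*

(b) *The RSSTM succeeds on $\mathscr P(r,\Gamma)$, for every $r$, if $n\ge C\Gamma$.*

(c) *The vectorized SVM succeeds on all models (2.1) if $n\ge CD$.*

**Remark 1.** Suppose that $\Sigma$ has condition number $\kappa$. We have $\|\mathcal B\|_*^2\le r\|\mathcal B\|_F^2\le r/\Lambda_{\min}(\Sigma)$. Comparison with a standard Gaussian tensor gives $(\mathbb E\|\mathcal X\|)^2\le C\Lambda_{\max}(\Sigma)I_3(I_1+I_2+\log I_3)$. Hence $\gamma\le C\kappa r(I_1+I_2+\log I_3)I_3$. For bounded $\kappa$, as in Song et al. (2025), the bounds in (a) and (b) essentially agree.

Two sequences of distributions are *indistinguishable* if the acceptance probabilities of every efficient test under them differ by $o(1)$. This difference is the *advantage* of the test.

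**Assumption 1.** Draw $v$ uniformly from the unit sphere of $\mathbb R^\nu$. Given $v$, let
$$x=(I-vv^{\mathsf T})z+\big(\sqrt{1-\tau^2}\,e+\tau z_0\big)v, \tag{2.3}$$
where $z\sim\mathcal N(0,I)$, $z_0\sim\mathcal N(0,1)$ and the fair sign $e$ are independent. For all fixed $\delta,K>0$ and $\tau=\nu^{-K}$, a sample of size $\lfloor\nu^{2-\delta}\rfloor$ from (2.3) is indistinguishable from a standard Gaussian sample of the same size.

**Remark 2.** Model (2.3) is the canonical form of a symmetric two-component Gaussian mixture with unknown covariance. Davis et al. (2021) conjectured that clustering it efficiently takes about $\nu^2$ observations. Assumption 1 is the testing form of that conjecture at polynomial signal-to-noise ratio. It is supported by lower bounds for low-degree polynomials (Mao and Wein, 2021) and, for fewer than about $\nu^{3/2}$ observations, for sum-of-squares relaxations (Ghosh et al., 2020). Lattice reduction solves the problem when $\tau$ is exponentially small (Zadik et al., 2022), a regime that the assumption excludes.

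**Theorem 2.** *Suppose that Assumption 1 holds. Let $I_1=I_2=d\to\infty$, let $I_3\le d^{K_0}$ for a constant $K_0$, and let $\Gamma=\Gamma_d\in[1,\infty]$. For every $\epsilon>0$, any efficient learner that succeeds on $\mathscr P(1,\Gamma)$ uses*
$$n\ge(\Gamma\wedge D)\,d^{-\epsilon}$$
*observations for all large $d$.*

Since $\mathscr P(1,\Gamma)\subseteq\mathscr P(r,\Gamma)$, Theorems 1 and 2 combine as follows.

**Corollary 1.** *Under the conditions of Theorem 2, for every $r\ge1$, the sample size required by efficient learners on $\mathscr P(r,\Gamma)$ lies between $(\Gamma\wedge D)d^{-\epsilon}$ and $C(\Gamma\wedge D)$. On $\mathscr P(1)$, efficient learners need $d^{2-\epsilon}I_3$ observations, whereas $CdI_3$ suffice without computational limits.*

**Remark 3.** In this worst-case sense, low tubal rank helps an efficient method only by making the t-TNN small. Song et al. (2025) suggest concave penalties, kernels and unlabeled data as further directions. Under the conditions of Theorem 2, no efficient use of these lowers the sample size on $\mathscr P(r,\Gamma)$ by a fixed power of $d$. Indeed, the theorem allows any classifier, and a learner that knows $\Sigma$ can generate its own unlabeled data.

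**Remark 4.** Our hard designs are singular. They can be made nonsingular with polynomial condition number, and the bounds extend to linear tensor regression; see Remark S1. By Remark 1, some ill-conditioning is necessary for a polynomial gap.

## 3. Optimality of vectorization under discrete assumptions

### 3.1 Assumptions

In this section, $S_1,S_2,\dots$ are independent, uniformly random ordered $k$-tuples of distinct elements of $\{1,\dots,\nu\}$. The arity $k$ is fixed as $\nu\to\infty$.

**Assumption 2.** There is $\beta>0$ such that the following holds for every $\eta\in(0,1/2)$ and all sufficiently large $k$. Let $x$ be uniform on $\{\pm1\}^\nu$, and let $z_i=e_i\prod_{j\in S_i}x_j$, where the $e_i$ are independent signs with $P(e_i=-1)=\eta$. Then $(S_i,z_i)_{i\le\nu^{\beta k}}$ is indistinguishable from the same list with independent fair signs $z_i$.

This is the hardness of sparse noisy parity equations, which goes back to Feige (2002) and Alekhnovich (2003). It is commonly conjectured for every $\beta<1/2$, and we need only one positive $\beta$.

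The next assumption concerns local generators in the sense of Goldreich (2000). Let $\Omega$ be a finite alphabet and $G$ a finite group of even order.

- A map $f:\Omega^k\to G$ has *degree at most $t$* if, for every $\psi:G\to\mathbb R$, the function $\psi\circ f$ is a sum of real functions of at most $t$ coordinates each.
- A predicate $\Pi:\Omega^k\to G$ is *$t$-split* if it is a pointwise product $\Pi=ff'$ of two maps of degree at most $t$.
- The predicate has *stretch $s$* if, for $x$ uniform on $\Omega^\nu$ and every $\delta>0$, the list $(S_i,\Pi(x_{S_i}))_{i\le\nu^{s-\delta}}$ is indistinguishable from the same list with independent uniform outputs in $G$.

**Assumption 3$(t,s)$.** Some $t$-split predicate has stretch $s$.

**Remark 5.** Barak et al. (2018) proposed the product $x_1x_2x_3$ in a nonabelian simple group as a generator with stretch $3/2$. Their proposal implies Assumption 3$(2,3/2)$. The product $x_1\cdots x_{2t}$ is $t$-split and is a natural candidate for Assumption 3$(t,t)$. Given its value, any $2t-1$ of its arguments are independent and uniform, so the sum-of-squares lower bounds of Kothari et al. (2017) apply up to $\nu^{t-\delta}$ outputs. This extension to general $t$ is our extrapolation, and it has had less scrutiny than Assumptions 1 and 2. Any one $t$-split predicate with this stretch would suffice.

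### 3.2 Theoretical results

**Theorem 3.** *Suppose that Assumption 2 holds. Fix $I_1,I_2$ and let $I_3\to\infty$. Any efficient learner that succeeds on $\mathscr P(1)$ uses $n\ge cI_1I_2I_3$ observations for all large $I_3$. The constant $c$ is universal.*

Thus the vectorized SVM is optimal up to a universal factor in this regime, although exhaustive search needs only $C(I_1+I_2)I_3$ observations. Model (2.1) makes sense for tensors of any order, and part (b) of the next theorem uses it in that generality.

**Theorem 4.** *Let $\epsilon>0$.*

(a) *Suppose that Assumption 3$(2,s)$ holds. Let $I_1=I_2=d\to\infty$ and $I_3\le d^{K_0}$ for a constant $K_0$. Any efficient learner that succeeds on $\mathscr P(1)$ uses $n\ge d^{s-\epsilon}I_3$ observations for all large $d$.*

(b) *Suppose that Assumption 3$(t,t)$ holds for infinitely many $t$. Fix $p$ and let $D=I_1\cdots I_p\to\infty$. Any efficient learner that succeeds on all models (2.1) with $\mathcal B=b_1\otimes\dots\otimes b_p$ uses $n\ge D^{1-\epsilon}$ observations for all large $D$.*

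**Remark 6.** A tensor $b_1\otimes\dots\otimes b_p$ has CP, Tucker and tensor train ranks one, and tubal rank one if $p=3$. Under the assumption of (b), no efficient STM in these formats improves on vectorization by a fixed power of $D$ uniformly over designs. For side length $d$ the barrier is $d^{p-\epsilon}$, essentially the square of the barrier for isotropic designs.

**Remark 7.** All three lower bounds conceal a long random vector $\theta$ as $\theta\approx Aw$, where $w$ has low rank and $A$ looks independent of $\theta$. Using a regression method to detect hidden linear relations follows Buhai et al. (2024) and Kelner et al. (2024). Local generators were used for hardness of learning by Daniely and Vardi (2021). The proof of Theorem 3 combines the polynomial approximation of parity in Daniely (2016), the storage of sparse errors in low-rank blocks in Jain et al. (2021), and cuckoo hashing (Pagh and Rodler, 2004). To our knowledge, the encodings behind Theorems 2 and 4 are new. The first uses the length of a Gaussian vector. The second uses the gambler's doubling strategy with encrypted bets.

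## 4. Discussion

Under Assumption 1, for square slices and polynomial tube length, two convex programs attain nearly the smallest worst-case sample size available to any efficient classifier. An eigenvalue condition such as that of Song et al. (2025) therefore cannot simply be removed by a better analysis or a better algorithm.

Several questions remain. Our lower bounds are conditional, and we do not know whether noisy parity alone gives the bound $d^{2-\epsilon}$ when $I_3=1$. Theorem 2 is sharp in $\Gamma$ but does not determine the dependence on the condition number. We have treated constant accuracy only, and not the rate at which the excess error vanishes. Finally, our hard covariances depend on the coefficient, so better results may hold for structured families of designs.

## Appendix

### S1. Proof of Theorem 1

(a) A tensor of tubal rank at most $r$ is a t-product of two real tensors with $q=r(I_1+I_2)I_3$ entries in total. Its score is a quadratic polynomial in these entries. Signs of polynomials of bounded degree in $q$ parameters form a class of VC dimension $O(q)$ (Goldberg and Jerrum, 1995). The training error minimizer therefore has expected excess error at most $C\sqrt{q/n}$ (Vershynin, 2018, Chapter 8). The class contains the Bayes rule, which proves the claim.

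(b), (c) Put $Z=\langle\mathcal B,\mathcal X\rangle$. The density of $Z$ is below $0.4$, and $\int_0^\infty uP(\xi>u)\,du=1/4$. Hence
$$\mathbb EL(20yZ)\le\mathbb E(1-20|Z|)_++40\,\mathbb E\big[|Z|1\{yZ<0\}\big]\le\frac{0.4}{20}+40\cdot\frac{0.4\,\sigma^2}{2}=0.04 .$$
The loss $L_h$ is 1-Lipschitz and satisfies $L\le L_h\le L+0.004$. Comparison with $\mathcal A=0$ gives $\operatorname{pen}(\widehat{\mathcal B})\le1.004/\lambda$.

For independent fair signs $\varepsilon_i$, the tensor $n^{-1/2}\sum_i\varepsilon_iy_i\mathcal X_i$ has the law of $\mathcal X$. By symmetrization and contraction, the expected supremum of population risk minus empirical risk over $\{\operatorname{pen}\le1.004/\lambda\}$ is at most $2.008\,\omega/(\lambda\sqrt n)\le0.011$. The loss $L_h$ dominates the misclassification loss, so comparison with $\mathcal A=20\mathcal B$ yields
$$P\{\operatorname{sign}\langle\widehat{\mathcal B},\mathcal X\rangle\ne y\}\le0.011+0.044+8000\,\omega\operatorname{pen}(\mathcal B)/\sqrt n .$$
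For the t-TNN, $\omega\operatorname{pen}(\mathcal B)\le\sqrt\Gamma$. For the vectorized SVM, $\operatorname{pen}(\mathcal B)=1$ and $\omega\le\sqrt D$. The remaining slack also allows (2.2) to be solved only to additive accuracy $0.01$. ∎

### S2. Two lemmas

**Lemma S1.** *Let $J\le J_0:=\lfloor I_3/2\rfloor+1$. There is an explicit linear isometry taking $I_1\times I_2$ matrices $W_1,\dots,W_J$ to a tensor $\mathcal W$ such that*
$$\operatorname{rank_t}(\mathcal W)=\max_j\operatorname{rank}W_j,\qquad\|\mathcal W\|\le\sqrt{I_3}\max_j\|W_j\|_{op},\qquad\|\mathcal W\|_*\le\sqrt{2/I_3}\sum_j\|W_j\|_* .$$

*Proof.* Let $c_j\in\mathbb R^{I_3}$ be the unit vector proportional to $(\cos(2\pi(j-1)k/I_3))_{0\le k<I_3}$, and put $\mathcal W=\sum_jW_j\otimes c_j$. The Fourier transform of $c_j$ is supported on the frequencies $\pm(j-1)$, and these supports are disjoint. Its nonzero entries have modulus $\sqrt{I_3/2}$, or $\sqrt{I_3}$ if the two frequencies coincide. All claims follow from the definitions. ∎

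We call the $J$ positions *slots*, and pad smaller matrices with zeros.

In the next definition and lemma, $M\to\infty$, and all dimensions and running times are polynomial in $M$. A *concealed system* consists of two laws $\mathbb P,\mathbb Q$ of $(A,\theta)\in\mathbb R^{M\times q}\times\mathbb R^M$ and a set $\mathscr G$ of pairs $(A,w)$ with $Aw\neq0$. We require $1\le|\theta_i|\le2$ under both laws, and the following three conditions.

- **(C1)** $\mathbb P$ can be sampled efficiently. With $\mathbb P$-probability at least $1-\alpha$, there is $w$ with $(A,w)\in\mathscr G$ and $\|Aw-\theta\|_\infty\le\zeta$.
- **(C2)** Under $\mathbb Q$, the variables $A,\theta_1,\dots,\theta_M$ are independent, and $\max_i|\mathbb E\theta_i|\to0$.
- **(C3)** $\mathbb P$ and $\mathbb Q$ are indistinguishable.

Any pairs $(A_j,w_j)\in\mathscr G$, $j\le J$, define a model of the form (2.1) on $(\mathbb R^q)^J$:
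$$X=(A_j^{\mathsf T}g_j)_{j\le J},\qquad B=\Big(\frac{w_j}{\sqrt J\,\|A_jw_j\|}\Big)_{j\le J},\qquad g_j\overset{\text{iid}}\sim\mathcal N(0,I_M). \tag{S.1}$$

**Lemma S2.** *Suppose that an efficient learner succeeds on all models (S.1) with $n$ observations, and that $J\alpha+20\zeta\sqrt{n+1}\le0.01$. Then $n\ge c_0MJ$ for all large $M$, where $c_0>0$ is universal.*

*Proof.* We build a test for a given pair $(A,\theta)$. Choose $j_*\le J$ uniformly and set $(A_{j_*},\theta_{j_*})=(A,\theta)$. Draw the other pairs $(A_j,\theta_j)$ independently from $\mathbb P$, and put $\vartheta_j=\theta_j/\|\theta_j\|$. Generate $n$ observations according to
$$X=(A_j^{\mathsf T}g_j)_j,\qquad Z=J^{-1/2}\sum_j\langle g_j,\vartheta_j\rangle,\qquad y=\operatorname{sign}(Z+\sigma\xi). \tag{S.2}$$
Give the pairs $(y,X)$ and the covariance of $X$ to the learner, and obtain $\hat y$.

Let $m_j=\mathbb E_g[\hat y(X)g_j]$, where the expectation is over a new predictor, and let $u=\sqrt J\,m_{j_*}$. Averaging over $JM^2$ new predictors gives an estimate $\hat u$ with $\mathbb E\|\hat u-u\|^2\le1/M$. The test accepts if
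$$\langle\hat u,\vartheta_{j_*}\rangle>\|\hat u\|/1000 .$$

*Input from $\mathbb P$.* The $J$ pairs are now i.i.d. and independent of $j_*$. With probability at least $1-J\alpha$, each has a vector $w_j$ as in (C1). In that case $A_jw_j/\|A_jw_j\|$ is within $2\zeta$ of $\vartheta_j$, so $\mathbb E_g(Z-\langle B,X\rangle)^2\le4\zeta^2$. By Pinsker's inequality, $n+1$ observations from (S.2) and from model (S.1) are within $\zeta\sqrt{n+1}/\sigma$ in total variation. Thus $P\{\hat y(X)\ne y\}\le0.11$ in experiment (S.2). The Cauchy–Schwarz inequality gives
$$\mathbb E\langle u,\vartheta_{j_*}\rangle=\mathbb E[\hat y(X)Z]\ge\mathbb E[yZ]-2\sqrt{0.11}=\sqrt{\frac{2}{\pi(1+\sigma^2)}}-2\sqrt{0.11}>\frac18 .$$

Bessel's inequality gives $\sum_j\|m_j\|^2\le1$, so $\mathbb E\|u\|^2\le1$. Let $E=\{\|u\|\le32,\ \langle u,\vartheta_{j_*}\rangle\ge1/16\}$. Splitting the expectation over $\{\|u\|>32\}$, $E$ and the remaining event shows that
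$$\frac18\le\frac1{32}+\sqrt{P(E)}+\frac1{16}.$$
Hence $P(E)\ge2^{-10}$. The test accepts on $E\cap\{\|\hat u-u\|\le0.01\}$, so it accepts with probability at least $2^{-10}-o(1)$.

*Input from $\mathbb Q$.* Let $V$ collect $j_*$, all the matrices $A_j$, the vectors $\theta_j$ with $j\ne j_*$, all the Gaussian vectors $g$, and the learner's randomness. By (C2), $V$ is independent of $\theta$. The vector $\hat u$ is a function of $V$ and the $n$ training responses $Z+\sigma\xi$.

Given $V$, compare the law of these responses with the Gaussian law obtained by deleting the term $j_*$ from $Z$. The latter does not depend on $\theta$, so the mean Kullback–Leibler divergence bounds the mutual information:
$$I(\theta;\hat u)\le\frac{n}{2\sigma^2J}=\frac{200n}{J}.$$

For a fixed unit vector $a$, the event $\langle a,\theta\rangle>\|\theta\|/1000$ implies $\langle a,\theta\rangle>\sqrt M/1000$. Also $|\mathbb E\langle a,\theta\rangle|=o(\sqrt M)$ uniformly in $a$. By Hoeffding's inequality, the event has probability at most $e^{-cM}$. The acceptance event therefore has probability at most $e^{-cM}$ under the product of the laws of $\theta$ and $\hat u$. Data processing for this event gives
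$$P(\text{accept})\le\frac{200n/J+\log2}{cM}.$$
If $n<c_0MJ$ with $c_0$ small enough, this is at most $2^{-11}+o(1)$. If that happened for infinitely many $M$, the test would contradict (C3). ∎

**Remark S1.** The proof gives two extensions.

(i) The learner may be shown the responses $Z+\sigma\xi$, because both information bounds were proved for them. A regression estimator with $\mathbb E\langle\widehat{\mathcal B}-\mathcal B,\mathcal X\rangle^2\le10^{-3}$ gives a classifier with error at most $0.02+\sqrt{10^{-3}}<0.1$. So our lower bounds hold for linear tensor regression at that accuracy.

(ii) In the three systems below, the entries of $A$ and $w$ are polynomially bounded. We may add to $\mathcal X$ independent isotropic Gaussian noise of sufficiently small inverse polynomial variance, and rescale $\mathcal B$. This changes the score by a variable of variance $o(1/n)$, and $\sqrt\gamma$ by $o(1)$. The proofs are unaffected, and the condition number of $\Sigma$ becomes polynomial.

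### S3. Proof of Theorem 2

We may assume that $\epsilon<1$, $n\le D$ and $\Gamma\wedge D>d^\epsilon$. Set
$$U=\frac{\Gamma\wedge D}{\log^4d},\qquad\nu=d\wedge\lfloor\sqrt U\rfloor,\qquad J=\lfloor U/\nu^2\rfloor,\qquad M=\lfloor\nu^{2-\epsilon/2}\rfloor,\qquad\ell=\lceil\log^2\nu\rceil .$$
For large $d$ we have $\nu\ge d^{\epsilon/3}$ and $U/2\le J\nu^2\le U$. Moreover $J\le J_0$, since $J=1$ if $\nu<d$ and $J\le I_3/\log^4d$ if $\nu=d$. Choose $\tau=\nu^{-K}$ with $K$ so large that $\nu\tau\sqrt D\to0$.

*The system.* For $x\in\mathbb R^\nu$ define
$$F(x)=\sqrt\nu\Big(\frac{\nu\,xx^{\mathsf T}}{\|x\|^2}-I\Big),\qquad R(x)=\sqrt\nu\Big(\frac{\nu}{\|x\|^2}-1\Big).$$
The matrix $F(x)$ depends only on the direction of $x$, and $R(x)$ only on its length. Nevertheless, for every unit vector $v$,
$$\langle F(x),vv^{\mathsf T}\rangle-R(x)=\nu^{3/2}\,\frac{\langle x,v\rangle^2-1}{\|x\|^2}. \tag{S.3}$$

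Take $M\ell\le\nu^{2-\epsilon/4}$ observations and divide them into $M$ batches of size $\ell$. For batch $i$, draw a fair sign $\varepsilon_i$. Let $x_i$ be the first observation in the batch with $\varepsilon_iR(x_i)\in[1,2]$, and set $\theta_i=R(x_i)$. If there is none, let $x_i$ be the first observation and set $\theta_i=\varepsilon_i$. The $i$th row of $A$ is the matrix $F_i=F(x_i)$, viewed as a vector.

Let $\mathbb P$ and $\mathbb Q$ be the laws of $(A,\theta)$ under (2.3) and under the standard Gaussian law. Assumption 1 gives (C3).

*Condition (C2).* Under both laws, $R(x)$ converges in distribution to $\mathcal N(0,2)$. Each of the intervals $[1,2]$ and $[-2,-1]$ therefore has probability at least $c$, and symmetry of the limit gives $\mathbb E\theta_i\to0$. Under $\mathbb Q$, directions are independent of lengths. The selection uses only the lengths and the signs $\varepsilon_i$, and the batches are independent. This proves (C2).

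*Condition (C1).* Under (2.3), the following hold except with a probability $\alpha$ smaller than every negative power of $\nu$:

- every batch contains a suitable observation;
- every observation has $\|x\|^2\ge\nu/2$ and $|z_0|\le\log\nu$;
- the sum of $xx^{\mathsf T}$ over all $M\ell$ observations has operator norm at most $CM\ell$.

The first fails with probability at most $M(1-c)^\ell$, and the second follows from Gaussian tail bounds. The third is the standard bound for $M\ell\ge\nu$ independent isotropic sub-Gaussian vectors, applied given $v$. It fails with probability at most $2e^{-\nu}$ (Vershynin, 2018, Theorem 4.6.1).

On this event, $|\langle x,v\rangle^2-1|\le4\tau\log\nu$ for every observation. By (S.3), the matrix $w=vv^{\mathsf T}$ satisfies $\|Aw-\theta\|_\infty\le\zeta:=\nu\tau$. In particular, $\|Aw\|\ge\sqrt M/2$. Also $F(x)^2\preceq\nu^3xx^{\mathsf T}/\|x\|^2+\nu I$, so
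$$\Big\|\sum_iF_i^2\Big\|_{op}\le C\nu^2M\ell. \tag{S.4}$$
Let $\mathscr G$ consist of the pairs $(A,vv^{\mathsf T})$ with $\|v\|=1$, symmetric rows satisfying (S.4), and $\|Aw\|\ge\sqrt M/2$. Then (C1) holds, and $J\alpha+20\zeta\sqrt{n+1}\to0$.

*Membership in $\mathscr P(1,\Gamma)$.* Place the $J$ components of a model (S.1) in the slots of Lemma S1. The coefficient has tubal rank one, and
$$\|\mathcal B\|_*\le\sqrt{2/I_3}\cdot2\sqrt{J/M}.$$
For fixed symmetric $N\times N$ matrices $H_i$ and independent standard normal $g_i$, one has $\mathbb E\|\sum g_iH_i\|_{op}\le(2\|\sum H_i^2\|_{op}\log2N)^{1/2}$ (Tropp, 2015, Theorem 4.1.1). Apply this to the block diagonal matrix formed by the $J$ components of $X$. With (S.4), it gives
$$\mathbb E\|\mathcal X\|\le\{CI_3\nu^2M\ell\log(2\nu J)\}^{1/2}.$$
For large $d$, it follows that
$$\gamma(\Sigma,\mathcal B)\le CJ\nu^2\ell\log(2\nu J)\le U\log^4d\le\Gamma .$$
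Lemma S2 now yields $n\ge c_0MJ\ge c_0U\nu^{-\epsilon/2}/4\ge(\Gamma\wedge D)d^{-\epsilon}$ for large $d$. ∎

### S4. Proof of Theorem 3

Put $\Delta=I_1I_2$, $m=\lfloor J_0/3\rfloor$, $M=\Delta m$ and $\eta=1/(100\Delta)$. Fix $k$ so large that Assumption 2 applies and
$$t:=\big\lceil\sqrt{2k\log(2/\eta)}\,\big\rceil<\beta k .$$
Let $\nu=\lceil M^{1/(\beta k)}\rceil$. Then $(\nu+1)^t\le m$ for large $I_3$.

At most $t+1$ integers $H$ satisfy $|H|\le t$ and $H\equiv k\pmod2$. Let $\phi$ be a polynomial of degree at most $t$ that equals $(-1)^{(k-H)/2}$ at these integers.

*The system.* Given $(S_i,z_i)_{i\le M}$, draw independent fair signs $\theta_i$. For each $i$, draw signs $(c_{ij})_{j\in S_i}$ uniformly subject to $\prod_jc_{ij}=z_i\theta_i$. Put $H_i(x)=\sum_{j\in S_i}c_{ij}x_j$.

Use three groups of $m$ slots. In the first group, reserve one entry of a separate slot for each monomial in $x$ of degree at most $t$. Each of the other two groups has exactly $M$ entries. Let $\pi$ and $\pi'$ be independent uniform bijections from $\{1,\dots,M\}$ onto the entries of these two groups.

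Row $i$ of $A$ carries the coefficients of the polynomial $\phi(H_i(x))$ in the reserved entries, ones at $\pi(i)$ and $\pi'(i)$, and zeros elsewhere. Let $\mathbb P$ and $\mathbb Q$ correspond to the two distributions in Assumption 2, so that (C3) holds. Under $\mathbb Q$, the products $z_i\theta_i$ are independent of $\theta$, which gives (C2).

*Condition (C1).* Let $\mathscr G$ consist of the pairs with $Aw\ne0$ for which $w$ has at most one nonzero entry in each slot. Under $\mathbb P$,
$$(-1)^{(k-H_i(x))/2}=\prod_{j\in S_i}c_{ij}x_j=e_i\theta_i .$$
Hence $\phi(H_i(x))=\theta_i$ outside the set $E=\{i:e_i=-1\text{ or }|H_i(x)|>t\}$. Because $\theta_i$ is fair, the $c_{ij}$ are independent fair signs given $(x,S_i,e_i)$. Given $x$, the indices therefore belong to $E$ independently, each with probability at most $2\eta$ by Hoeffding's inequality.

View each $i\in E$ as an edge between the slots containing $\pi(i)$ and $\pi'(i)$. A cycle of length $2j$ in this bipartite multigraph requires $j$ disjoint pairs of edges to share slots under $\pi$, and $j$ disjoint pairs to share slots under $\pi'$. If $2j\le M/2$, exposing the pairs in turn shows that each requirement has probability at most $(2\Delta/M)^j$. The expected number of such cycles is at most
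$$\sum_{j\ge1}M^{2j}(2\eta)^{2j}(2\Delta/M)^{2j}=\sum_{j\ge1}25^{-2j}=\frac1{624}.$$
Longer cycles require $|E|>M/2$, which has probability $o(1)$. So the graph is a forest with probability at least $0.99$.

In that case, root each tree and assign every edge to its endpoint farther from the root. Distinct edges receive distinct slots. Define $w$ by putting the monomials of $x$ in the reserved entries. For each $i\in E$, put $\theta_i-\phi(H_i(x))$ in whichever of $\pi(i),\pi'(i)$ lies in the slot assigned to $i$. Set all other entries to zero. Then $Aw=\theta$ and $(A,w)\in\mathscr G$, so (C1) holds with $\alpha=0.01$ and $\zeta=0$.

By Lemma S1, the coefficients arising from $\mathscr G$ have tubal rank one. Apply Lemma S2 to a single copy of the whole system. It gives $n\ge c_0M\ge c_0D/7$ for large $I_3$. ∎

### S5. Proof of Theorem 4

Let $\Pi=ff'$ be $t$-split with stretch $s$. Fix $\delta\in(0,s)$ and a constant $K$, and put $M=\lfloor\nu^{s-\delta}\rfloor$ and $T=\lceil K\log_2\nu\rceil$.

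*Step 1: every efficient test for $M$ outputs has advantage $o(1/\log\nu)$.* Suppose instead that some test has advantage of order at least $1/\log\nu$ infinitely often. Take a seed of length $N\nu$, where $N=\lceil\log^3\nu\rceil$, with $\lfloor(N\nu)^{s-\delta/2}\rfloor$ outputs. Cut the seed into $N$ equal parts. With probability tending to one, each part contains at least $M$ of the tuples. This provides $N$ independent instances of the original size.

Run the test on each instance. Compare the fraction of acceptances with the midpoint of its two acceptance probabilities. By Hoeffding's inequality, the resulting test has advantage tending to one, which contradicts stretch $s$.

*Step 2: the system.* Since $|G|$ is even, it has an element $\iota$ of order two. Choose $\psi:G\to\{\pm1\}$ with $\psi(\iota g)=-\psi(g)$ for all $g$.

Draw independent uniform seeds $x^1,\dots,x^T\in\Omega^\nu$. For $i\le M$ and $l\le T$, draw independent tuples $S_{il}$ and independent fair signs $\theta_i$ and $c_{il}$. Write $f_{il}=f(x^l_{S_{il}})$ and $f'_{il}=f'(x^l_{S_{il}})$, and define
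$$e_{il}=c_{il}\psi(f_{il}),\qquad a_{il}=1\{e_{il'}=-\theta_i\text{ for all }l'<l\},\qquad z_{il}=\iota^{a_{il}}f_{il}f'_{il}.$$
One may regard $e_{il}$ as a coin toss and $a_{il}$ as the decision to bet on it. The gambler bets until a toss equals $\theta_i$, and $z_{il}$ encrypts each decision. Consider
$$Y_i=\sum_{l=1}^T2^{l-2}c_{il}\Big\{\psi(f_{il})-\psi\big(z_{il}(f'_{il})^{-1}\big)\Big\}. \tag{S.5}$$

Let $u\in\{0,1\}^{T\nu|\Omega|}$ list all indicators $1\{x^l_j=o\}$, $o\in\Omega$. Any real function of at most $t$ seed coordinates is a linear combination of entries of $u^{\otimes t}$. Regard (S.5) as a function of the seeds, with $(S,c,z)$ held fixed. Since $f$ and $f'$ have degree at most $t$, it is a linear form in $w=u^{\otimes t}$. Its coefficients can be computed efficiently from $(S,c,z)$ alone, and they form row $i$ of $A$. Let $\mathbb P$ be the law of $(A,\theta)$, and let $\mathscr G$ consist of the pairs $(A,u^{\otimes t})$ with $Au^{\otimes t}\neq0$.

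*Step 3: condition (C1).* We have $z_{il}(f'_{il})^{-1}=\iota^{a_{il}}f_{il}$, so the braces in (S.5) equal $2a_{il}\psi(f_{il})$. Thus $Y_i=\sum_l2^{l-1}a_{il}e_{il}$. If $l_0$ is the first index with $e_{il_0}=\theta_i$, then
$$Y_i=\theta_i\Big(2^{l_0-1}-\sum_{l<l_0}2^{l-1}\Big)=\theta_i .$$
The $e_{il}$ are independent fair signs, independent of $\theta$. Hence $Aw=\theta$ except with probability at most $\alpha=M2^{-T}$. This is (C1) with $\zeta=0$.

*Step 4: conditions (C2) and (C3).* Let $\mathbb H_l$ be the law of $(A,\theta)$ when all $z_{il'}$ with $l'>l$ are replaced by independent uniform elements of $G$. Then $\mathbb H_T=\mathbb P$. Under $\mathbb Q:=\mathbb H_0$, the array $(S,c,z)$ is independent of $\theta$, which gives (C2).

To compare $\mathbb H_l$ with $\mathbb H_{l-1}$, take a list $(S_i,z_i)_{i\le M}$ whose outputs either come from the generator or are uniform. Draw $\theta$, the signs $c$ and all levels below $l$ as in Step 2. These determine $a_{il}$, which does not involve $x^l$. Set $S_{il}=S_i$ and $z_{il}=\iota^{a_{il}}z_i$, and fill the levels above $l$ with independent uniform tuples and group elements.

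The result has law $\mathbb H_l$ for generator outputs and $\mathbb H_{l-1}$ for uniform outputs. By Step 1, an efficient test therefore has advantage at most $T\cdot o(1/\log\nu)=o(1)$ between $\mathbb P$ and $\mathbb Q$. This is (C3).

*Step 5: part (a).* We may assume $\epsilon<s$. Take $t=2$, $\delta=\epsilon/2$, $\nu=\lfloor d/\log^2d\rfloor$ and $J=J_0$. Choose $K$ so that $JM2^{-T}\to0$. For large $d$, the vector $u$ has length at most $d$, so $uu^{\mathsf T}$ fits in one slot. Lemmas S1 and S2 give $n\ge c_0MJ_0\ge d^{s-\epsilon}I_3$.

*Step 6: part (b).* We may assume $\epsilon<1$. Choose $t$ such that Assumption 3$(t,t)$ holds and $p/(t+p)<\epsilon/2$. Let $b=\lfloor D^{1/(t+p)}\rfloor$. Since
$$\sum_{a\le p}\lfloor\log_bI_a\rfloor\ge\log_bD-p\ge t,$$
there are integers $t_a\ge0$ with $\sum_at_a=t$ and $b^{t_a}\le I_a$.

Take $s=t$, $\delta=\epsilon/4$, $K=t+1$ and $\nu=\lfloor b/\log^2b\rfloor$. For large $D$, the vector $u$ has length at most $b$. Grouping the factors as $u^{\otimes t_1}\otimes\dots\otimes u^{\otimes t_p}$ and padding with zeros makes $w$ a rank-one $I_1\times\dots\times I_p$ tensor. Lemma S2 with $J=1$ gives $n\ge c_0M\ge D^{1-\epsilon}$ for large $D$. ∎

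## References

Alekhnovich, M. (2003). More on average case vs approximation complexity. In *Proc. FOCS*.

Barak, B., Z. Brakerski, I. Komargodski, and P. K. Kothari (2018). Limits on low-degree pseudorandom generators (or: sum-of-squares meets program obfuscation). In *Proc. EUROCRYPT*.

Barak, B. and A. Moitra (2016). Noisy tensor completion via the sum-of-squares hierarchy. In *Proc. COLT*.

Buhai, R.-D., J. Ding, and S. Tiegel (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

Chen, C., K. Batselier, C.-Y. Ko, and N. Wong (2019). A support tensor train machine. In *Proc. IJCNN*.

Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. In *Proc. STOC*.

Daniely, A., N. Linial, and S. Shalev-Shwartz (2013). More data speeds up training time in learning halfspaces over sparse vectors. In *Proc. NIPS*.

Daniely, A. and G. Vardi (2021). From local pseudorandom generators to hardness of learning. In *Proc. COLT*.

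Davis, D., M. Díaz, and K. Wang (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

Feige, U. (2002). Relations between average case complexity and approximation complexity. In *Proc. STOC*.

Ghosh, M., F. G. Jeronimo, C. Jones, A. Potechin, and G. Rajendran (2020). Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. In *Proc. FOCS*.

Goldberg, P. W. and M. R. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn. 18*, 131–148.

Goldreich, O. (2000). Candidate one-way functions based on expander graphs. ECCC Report TR00-090.

Jain, A., H. Lin, and A. Sahai (2021). Indistinguishability obfuscation from well-founded assumptions. In *Proc. STOC*.

Kelner, J., F. Koehler, R. Meka, and D. Rohatgi (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. In *Proc. COLT*.

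Kilmer, M. E. and C. D. Martin (2011). Factorization strategies for third-order tensors. *Linear Algebra Appl. 435*, 641–658.

Kothari, P. K., R. Mori, R. O'Donnell, and D. Witmer (2017). Sum of squares lower bounds for refuting any CSP. In *Proc. STOC*.

Kotsia, I. and I. Patras (2011). Support Tucker machines. In *Proc. CVPR*.

Lian, H. (2021). Learning rate for convex support tensor machines. *IEEE Trans. Neural Netw. Learn. Syst. 32*, 3755–3760.

Luo, Y. and A. R. Zhang (2024). Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay. *Ann. Stat. 52*.

Mao, C. and A. S. Wein (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

Pagh, R. and F. F. Rodler (2004). Cuckoo hashing. *J. Algorithms 51*, 122–144.

Song, Z., L. Wang, R. Zhang, and W. Zhao (2025). Communication-efficient estimation of regularized smoothed support tensor machine. *Stat. Sinica*, preprint SS-2025-0109, doi:10.5705/ss.202025.0109.

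Tao, D., X. Li, X. Wu, W. Hu, and S. J. Maybank (2007). Supervised tensor learning. *Knowl. Inf. Syst. 13*, 1–42.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn. 8*, 1–230.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zadik, I., M. J. Song, A. S. Wein, and J. Bruna (2022). Lattice-based methods surpass sum-of-squares in clustering. In *Proc. COLT*.

Zhang, Y., M. J. Wainwright, and M. I. Jordan (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Proc. COLT*.
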